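# Checkpointing Is Read-Optimal Among All Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A function that takes one pass and little memory to evaluate can have a gradient that takes many passes. Checkpointing trades stored activations for repeated passes, and its optimal schedules have long been known. We prove that it is asymptotically optimal against arbitrary algorithms, which may compress, invert, randomize, approximate, and choose their reads adaptively. The input is read-only and the gradient is write-only.

Consider ReLU recurrent networks of width $n$ and length $T$, with $nT^\alpha$ bits of memory, $0<\alpha<1$ and $1/\alpha\notin\mathbb N$. The minimax expected number of token reads needed to compute the input gradient to relative squared error $\varepsilon$ is
$$(1-\varepsilon+o(1))\lceil1/\alpha\rceil T.$$
Multilevel checkpointing attains the leading constant. The lower bound extends to exact parameter gradients of deep feedforward networks.

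We also construct a polynomial in $M$ variables, computable in linear time with $O(\log M)$ registers, whose gradient takes time $\Theta(M\log M/\log B)$ with $B$ bits, for $\log^3M\le B\le M$. Hence no differentiation method preserves both time and working memory up to constant factors. The bounds are unconditional and concern worst-case networks.

## 1. Must a gradient cost more time or more memory than its function?

Reverse-mode differentiation runs in a constant multiple of the evaluation time (Linnainmaa, 1976; Baur and Strassen, 1983), but it stores the whole trajectory. Checkpointing stores part of the trajectory and recomputes the rest. For a chain of $T$ steps, about $\sqrt T$ stored states allow two passes, and about $rT^{1/r}$ allow $r$ passes (Griewank, 1992; T. Chen et al., 2016).

The corresponding optimality theorems compare one checkpointing schedule with another. They assume that memory holds intermediate states and that a discarded state is recovered by running forward.

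That assumption can fail badly. To differentiate a product of nonzero numbers $x_1\cdots x_T$, compute the product once and divide by each $x_t$ on a second pass. No checkpoints are needed. Reversible layers, inverse Jacobians, compressed activations, and randomized estimators also leave the schedule model (Gomez et al., 2017; Krylov et al., 2024; J. Chen et al., 2021; Oktay et al., 2021).

This leaves a basic question: *can some general method differentiate with the memory of checkpointing and fewer passes?* We show that none can, to leading order, once the memory holds more than polylogarithmically many states.

The proof uses a gradient that depends on its input at several nested scales. Each scale forces an input to be read at a particular delay before its derivative is written. These delays lie in disjoint ranges, so their costs add. A small ReLU recurrence has such a gradient, and so does a linear-size arithmetic program.

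## 2. Checkpointing: the cost to be matched

Let $x_t,h_t\in\mathbb R^n$, $h_0=0$, and
$$
h_t=\operatorname{relu}(Wh_{t-1}+Ux_t+b),\qquad F(x_1,\ldots,x_T)=w^\top h_T. \tag{1}
$$
The task is to compute $\nabla F=(\partial F/\partial x_t)_{t\le T}$. This is the error signal that a recurrent layer returns to the layer below it. It is also the gradient of a learned positional embedding. We call $\partial F/\partial h_t$ the *adjoint*.

A *$B$-bit algorithm* is a randomized machine with at most $2^B$ configurations, including an initial one and a halting one. Its input is an array of read-only *cells*. A move reads one cell, writes a real number to a previously unwritten output entry, or only changes the configuration.

The move is an arbitrary function of the configuration and fresh randomness. The next configuration may also depend on the cell just read. The machine halts almost surely, cannot read its output, and leaves unwritten entries equal to zero. Its rules may depend on the network and the input distribution. Computation is free.

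Let $R$ be the number of reads. An estimate $\widehat G$ of a target $G$ has *relative error*
$$
\varepsilon=\mathbb E\|\widehat G-G\|^2\big/\,\mathbb E\|G\|^2 .
$$
For (1), a cell is a whole token $x_t$. Section 5 charges for individual scalars.

**Proposition 1 (Multilevel checkpointing; classical).** *For every integer $r\ge1$, the exact gradient can be computed with $r$ reads per token, using $O(rnT^{1/r})$ stored numbers and $O(r)$ counters.*

**Each level costs one pass.** Put $q=\lceil T^{1/r}\rceil$. A level-$i$ routine receives an interval of length at most $q^i$, the state at its left end, and the adjoint at its right end. It writes the interval's derivatives and returns the adjoint at the left end.

At level one, it reads and stores all tokens and states, then backpropagates. At level $i>1$, it sweeps forward, stores at most $q$ boundary states, and calls level $i-1$ on the subintervals from right to left. Each level reads every token once and holds $O(q)$ vectors. This proves the proposition. The argument applies to any chain of differentiable maps.

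## 3. A read lower bound without a schedule model

Fix integers $K\ge0$, $q\ge2$, and $m,u\ge1$, and let $N$ be a multiple of $q^K$. For $0\le a\le K$, divide $\{1,\ldots,N\}$ into consecutive *level-$a$ blocks* of length $\ell_a=q^a$. Write $v_a(t)$ for the level-$a$ block containing $t$.

The input consists of $N$ independent tokens, each made of finitely many cells over finite alphabets. Token $t$ determines a *symbol* $Z_t\in\{\pm1\}^{(K+1)\times m}$, with one row per level and one column per channel. We assume:

> **(H)** Conditional on any set of fewer than $u$ cells of token $t$, the symbol $Z_t$ is uniform.

When a token is one cell, $u=1$ and (H) only says that its symbol is uniform. For a level-$a$ block $v$ and a channel $c$, define the block's *key* and the target by
$$
\xi_{v,c}=\prod_{t\in v}Z_{t,a,c},\qquad G_{t,c}=\prod_{a=0}^K\xi_{v_a(t),c}. \tag{2}
$$

**Theorem 2 (One read for every scale).** *For $B\ge1$, every $B$-bit algorithm that estimates (2) with relative error $\varepsilon$ satisfies*
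$$
\frac{\mathbb ER}{uN}\ \ge\ (K+1)(1-\varepsilon)-4(K+1)^2\sqrt{\frac{B}{mq}} . \tag{3}
$$

The inequality is affine in $\mathbb ER$ and $\varepsilon$. By averaging, it also holds when the algorithm has free access to an independent random seed of any length.

**A three-level example.** Take $K=2$, $m=u=1$, and $N=q^2$. Each output is the product of a local sign, a block key, and a global key. One pass finds the global key, a second finds each block key, and a third recovers the local signs. With about $q$ bits, an algorithm saves a pass by keeping all block keys or by caching one block. The theorem shows that with $o(q)$ bits, no encoding and no order of access saves a constant fraction of a pass.

**Keys must be recomputed shortly before they are used.** Measure time by the number of outputs written. At level $a$, cut the run into windows of $\Lambda_a=\mu\ell_a$ writes, where $B\ll\mu\ll mq$. A full window involves at least $\mu$ keys of that level, but it inherits only $B$ bits. For nearly every useful write, the algorithm must therefore have read the entire level-$a$ block earlier in the same window.

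**Different levels require different reads.** A level-$a$ block has $m\ell_a\gg\Lambda_{a-1}$ outputs. Most of them are written more than $\Lambda_{a-1}$ steps after the block was read. A typical token is thus read at a delay in $[\Lambda_{a-1},\Lambda_a)$ before its own output, for every $a$. These ranges are disjoint. Appendix A proves both steps for adaptive reads and arbitrary real-valued estimates.

## 4. How many reads does backpropagation need?

**Theorem 3 (A hard ReLU recurrence).** *Let $K\ge1$, $q\ge2$, $N=q^K$, $T\ge N+K+2$, and $n\ge25(K+1)$. There are a network (1) and a distribution on binary inputs such that, for $B\ge1$, every $B$-bit algorithm estimating $\nabla F$ with relative error $\varepsilon$ satisfies*
$$
\frac{\mathbb ER}{N}\ \ge\ (K+1)(1-\varepsilon)-30(K+1)^{5/2}\sqrt{\frac{B}{nN^{1/K}}} . \tag{4}
$$
*The network has $O(n)$ nonzero weights, all integers bounded by an absolute constant. On these inputs no preactivation vanishes, activations lie in $\{0,1,2\}$, and adjoints lie in $\{0,\pm1\}$.*

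Thus $K$ passes suffice with memory of order $KnT^{1/K}$. Once memory falls sufficiently far below $nT^{1/K}/K^5$, almost a whole additional pass is necessary.

**Evaluation can apply a key after its block has ended.** The network computes $\sum_{t,c}G_{t,c}y_{t,c}$, where $y_{t,c}$ are additional token coordinates. For each channel, it keeps one running key and one partial sum per level. When a block ends, it multiplies the sum by the key and passes the result upward. The gradient must instead attach that key to each term separately. Appendix B gives the recurrence.

To state the minimax law, call a network and an input distribution *admissible* if no preactivation vanishes and all coordinates of tokens, states, and adjoints lie in one set of at most $T$ numbers. This fixes a word size for the upper bound. The hard instance needs only four numbers. Let $R^*(n,T,B,\varepsilon)$ be the supremum, over admissible instances, of the least expected number of reads that achieves relative error at most $\varepsilon$ with $B$ bits.

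**Theorem 4 (Sharp memory–read law).** *Fix $0\le\varepsilon<1$ and let $T\to\infty$.*

*(i) Fix $0<\alpha<1$ with $1/\alpha\notin\mathbb N$, and put $r=\lceil1/\alpha\rceil$. Uniformly over $n\ge25r$,*
$$
R^*(n,T,nT^\alpha,\varepsilon)=(1-\varepsilon+o(1))\,rT .
$$

*(ii) If $\log s/\log\log T\to\infty$ and $\log s/\log T\to0$, then uniformly over $n\ge25\log_2T$,*
$$
R^*(n,T,ns,\varepsilon)=(1-\varepsilon+o(1))\,T\,\frac{\log T}{\log s}.
$$

**Table 1.** Optimal reads per token for the exact gradient, to leading order.

| Memory per hidden unit | Reads per token |
|---|---|
| $T^\alpha$, $1/2<\alpha<1$ | $2$ |
| $T^\alpha$, $1/3<\alpha<1/2$ | $3$ |
| $T^\alpha$, $1/r<\alpha<1/(r-1)$ | $r$ |
| $s$ as in Theorem 4(ii) | $\log T/\log s$ |

**Approximation saves only what skipping saves.** The upper bound runs exact checkpointing with probability $1-\varepsilon$ and otherwise returns zero.

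Unbiased estimators obey a similar law. If the relative variance is at most $V$, dividing the estimate by $1+V$ gives relative error at most $V/(1+V)$. For fixed $V$, the optimal cost in part (i) is therefore $(1+o(1))rT/(1+V)$. It is attained by running checkpointing with probability $1/(1+V)$ and rescaling.

**Depth obeys the same lower bound.** Read (1) as a depth-$T$ feedforward network whose layer $t$ has bias $Ux_t+b$, and let one read return all parameters of one layer. In the hard network, every $G_{t,c}$ is an entry of the bias gradient. Exact parameter gradients therefore need $(r-o(1))T$ layer reads at the memory of part (i). Checkpointing uses at most $(r+1)T$, because it fetches the weights once more during the backward step.

The inequality (4) also holds for tanh networks, up to an arbitrarily small loss, when large weights are allowed (Appendix B.3).

## 5. Arithmetic programs: time and memory cannot both be preserved

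A token contains several scalars, so counting token reads does not by itself bound the ratio of gradient time to evaluation time. The next result does. Each cell holds one number from $\{0,\pm1\}$, and so does each gradient entry.

**Theorem 5 (No cheap gradient in small space).** *Let $M=2^k(2^{k+1}+1)$ with $k$ sufficiently large. There are an explicit polynomial $P$ in $M$ variables and a distribution on $\{0,\pm1\}^M$ with the following properties.*

1. *A division-free program evaluates $P$ with $O(M)$ operations and $O(\log M)$ registers, reading each variable once.*
2. *For $\log_2M\le B\le M$, every $B$-bit algorithm estimating $\nabla P$ with relative error at most $1/2$ makes $\Omega(M\log M/\log B)$ scalar reads in expectation.*
3. *For $\log_2^3M\le B\le M$, checkpointing computes $\nabla P$ on these inputs with $B$ bits and $O(M\log M/\log B)$ arithmetic operations.*

Linear-time differentiation of $P$ therefore needs $M^{\Omega(1)}$ memory. Polylogarithmic memory forces a slowdown of order $\log M/\log\log M$. The lower bound holds in any sequential model that charges for reading a scalar.

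**A linear code prevents the levels from being read separately.** Each token has $2^{k+1}$ signs, and its symbol consists of $k+1$ parities from the Hadamard code. One binary tree computes all these parities in linear time. Yet fewer than half of the signs reveal nothing about any of them. Condition (H) then holds with $u=2^k$, so each level costs a constant fraction of a pass. Appendix C gives the proof.

## 6. Relationship to earlier theory and to training methods

**Optimal schedules are classical.** The closest results are the binomial schedules of Griewank (1992) and their optimality theory (Grimm et al., 1996; Griewank and Walther, 2000). T. Chen et al. (2016) and Gruslys et al. (2016) develop checkpointing for deep and recurrent networks. Related bounds for traversing a list or hash chain backward are proved in pointer or pebbling models (Ben-Amram and Petersen, 2006; Coppersmith and Jakobsson, 2002). Our upper bound comes from this literature. The contribution is a matching lower bound with no assumption on what memory contains. We know of no earlier bound of this kind for gradients.

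**Online estimators have different guarantees.** Real-time recurrent learning carries sensitivities forward (Williams and Zipser, 1989), and UORO compresses them at random (Tallec and Ollivier, 2018). Benzing et al. (2019) obtain minimum variance within a Kronecker-sum format. Stacked layers remain an obstacle for these methods (Irie et al., 2024), and Zucchet et al. (2023) approximate the error signal passed between layers. Theorem 4 gives the worst-case cost of producing that signal at any fixed accuracy.

**The proof draws on established lower-bound methods.** Cutting a computation into windows and enumerating their starting configurations is due to Borodin and Cook (1982). Charging different time scales to disjoint sets of accesses appears in the information-transfer method of Pătraşcu and Demaine (2006). Hiding parities with a linear code is due to Chor et al. (1985). Our argument applies windows at every scale of the target (2) and separates the resulting reads by their delay before a token's own output.

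**Transposition raises a parallel question.** Kaltofen (2000) asks whether an algorithm for a matrix–vector product can be transposed while preserving both time and auxiliary space. This is possible for fixed linear programs (Bostan et al., 2003). Our polynomial has the form $A(x)y$, and its gradient in $y$ is $A(x)^\top$. Theorem 5 thus gives a negative answer when the matrix is specified by the input and the output is write-only.

**Scope.** An output buffer that is reread or accumulated into counts as memory here. The results do not cover the summed gradient of a small set of shared weights, for which one forward pass with stored sensitivities is an alternative. With fewer than logarithmically many stored states, checkpointing costs more than our lower bound, and the optimum remains open. Special architectures, including reversible ones, can be cheaper than the worst case. We make no claim about how much gradient accuracy a training task requires.

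**Conclusion.** Over the memory ranges of Theorem 4, checkpointing makes the fewest reads possible, including the leading constant. Compression and adaptive access do not lower its worst-case cost, and approximation lowers it only in proportion to the error allowed.

### Reproducibility statement

Section 2 specifies the model and proves Proposition 1. Appendices A–C prove the four theorems. No experiments are used.

## Appendix A. The read lower bound: complete proof

### A.1 Windows, informed writes, and gain

The *time* of a move is the number of writes that precede it. Writes thus have distinct times in $\{0,\ldots,mN-1\}$.

Fix an integer $\mu\ge1$. Put $\Lambda_a=\mu\ell_a$ and $\Lambda_{-1}=0$. The $j$th *level-$a$ window*, $j\ge0$, consists of the moves with time in $[j\Lambda_a,(j+1)\Lambda_a)$. Windows of lower levels subdivide it.

A set of reads *opens* a block if it includes at least $u$ distinct cells from every token of that block. A write to $(t,c)$ is *$a$-informed* if the earlier reads in its level-$a$ window open $v_a(t)$. It is *informed* if it is $a$-informed for every $a$. Otherwise its *class* is the least $a$ for which it is not $a$-informed.

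The *gain* of a write to $(t,c)$ is
$$
2\widehat G_{t,c}G_{t,c}-\widehat G_{t,c}^2=1-(\widehat G_{t,c}-G_{t,c})^2\le1 .
$$
Since $\|G\|^2=mN$, the expected total gain is $(1-\varepsilon)mN$. We may assume $\varepsilon\le1$, as otherwise (3) is trivial.

### A.2 Informed writes use distinct reads

**Lemma 6.** *In every run, the number $I$ of informed writes satisfies*
$$
(K+1)I\le\Bigl(m+\frac{K\mu}{q}\Bigr)\frac Ru .
$$

*Proof.* For each $a$, group the informed writes by their level-$a$ window and level-$a$ block. A nonempty group accounts for at least $u\ell_a$ reads of that block in that window. Different groups account for disjoint sets of reads, so there are at most $R/(u\ell_a)$ groups.

Consider an informed write at time $p$, and let $p'$ be the time of the first write in its level-$a$ group. Call it *$a$-early* if $p-p'<\Lambda_{a-1}$. No write is $0$-early. For $a\ge1$, each group has at most $\Lambda_{a-1}$ such writes. Their total number is therefore at most
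$$
\Lambda_{a-1}\frac{R}{u\ell_a}=\frac{\mu R}{uq}.
$$

Suppose the write is to $(t,c)$ and is not $a$-early. The write at time $p'$ is $a$-informed and belongs to the block $v_a(t)$. Token $t$ was therefore read at least $u$ times in the same window, at times $\tau\le p'$. Each of these reads satisfies
$$
\Lambda_{a-1}\le p-\tau<\Lambda_a .
$$
These ranges are disjoint for different $a$. Hence the number $R_t$ of reads of token $t$ is at least $u$ times the number of levels at which this write is not early.

Sum over all informed writes. Each token has at most $m$ of them, so
$$
mR\ge u\Bigl((K+1)I-\frac{K\mu R}{uq}\Bigr).\qquad\blacksquare
$$

### A.3 The remaining writes gain little

**Lemma 7.** *For every $a$, the expected total gain of the class-$a$ writes is at most $2mNB/\mu$.*

*Proof.* Write $\ell=\ell_a$.

*Replay from a fixed configuration.* Fix a configuration $\zeta$ and a sequence of coins. Start the machine in $\zeta$ on a random input with its original distribution. Stop after $\Lambda_a$ writes, at halting, or just before an entry would be written twice. The replay is allowed to run forever.

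Regard this replay as one level-$a$ window. It determines which of its writes have class $a$, because that property involves only windows of levels at most $a$. Let $D_\zeta$ be the total gain of these writes. We claim that
$$
\mathbb E\exp\bigl(D_\zeta/(2\ell)\bigr)\le1. \tag{5}
$$

Condition on all rows of all symbols except row $a$. The tokens remain independent. By (H), row $a$ of a symbol remains uniform given any set of fewer than $u$ cells of its token. Moreover,
$$
G_{t,c}=\gamma_{t,c}\,\xi_{v_a(t),c}
$$
for signs $\gamma_{t,c}$ that are now fixed.

For a level-$a$ block $v$, define $A_v\in\mathbb R^m$ by $A_{v,c}=\sum\gamma_{t,c}\widehat G_{t,c}$, where the sum runs over the replay's class-$a$ writes to $(t,c)$ with $t\in v$. This sum has at most $\ell$ terms. Cauchy–Schwarz gives $A_{v,c}^2\le\ell\sum\widehat G_{t,c}^2$ over the same writes. Consequently,
$$
\exp\Bigl(\frac{D_\zeta}{2\ell}\Bigr)\le\prod_v\exp\Bigl(\frac{\langle A_v,\xi_v\rangle}{\ell}-\frac{\|A_v\|^2}{2\ell^2}\Bigr). \tag{6}
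$$

Reveal cells as the replay first requests them, with one exception: a request that would open a level-$a$ block reveals that whole block. Once the replay makes no further request for an unrevealed cell, reveal the remaining blocks one at a time in a fixed order. This process has finitely many steps. The choice at each step depends only on what has already been revealed. At every stage, the tokens are therefore independent, each conditioned on its own revealed cells.

Consider the moment just before the whole block $v$ is revealed. Every class-$a$ write to $v$ precedes its opening, so $A_v$ is determined. Some token of $v$ has fewer than $u$ revealed cells. Its row $a$ is conditionally uniform and independent of the other tokens, so $\xi_v$ is conditionally uniform on $\{\pm1\}^m$.

The factor for $v$ in (6) thus has conditional expectation
$$
\prod_c\cosh(A_{v,c}/\ell)\,e^{-A_{v,c}^2/(2\ell^2)}\le1 .
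$$
That factor is determined once $v$ is revealed. The running product of revealed factors is a nonnegative supermartingale starting at one, which proves (5).

*The actual starting configuration.* Give each level-$a$ window its own independent coin sequence. This does not change the law of the run. Let $\zeta_j$ be the configuration at the start of window $j$, or the halting configuration if the run has ended. With that window's coins, its class-$a$ gain is $D_{\zeta_j}$.

Although $\zeta_j$ depends on the input, Jensen's inequality and (5) give
$$
\frac{\mathbb ED_{\zeta_j}}{2\ell}\le\ln\mathbb E\sum_\zeta e^{D_\zeta/(2\ell)}\le B\ln2 .
$$
For $j=0$ the starting configuration is fixed, so $\mathbb ED_{\zeta_0}\le0$. Only windows with $j<mN/\Lambda_a$ can contain writes. Summing over those with $j\ge1$ bounds the expected gain by
$$
\frac{mN}{\mu\ell}\cdot2\ell B\ln2\le\frac{2mNB}{\mu}.\qquad\blacksquare
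$$

### A.4 Choice of window length

Put $\rho=\mathbb ER/(uN)$. If $\rho>K+1$, then (3) holds. Otherwise, since an informed write gains at most one, Lemmas 6 and 7 give
$$
1-\varepsilon\le\frac{\rho}{K+1}+\frac{\rho\mu}{mq}+\frac{2(K+1)B}{\mu}
\le\frac{\rho}{K+1}+(K+1)\Bigl(\frac{\mu}{mq}+\frac{2B}{\mu}\Bigr).
$$
Take $\mu=\lceil\sqrt{2Bmq}\,\rceil$. As $B\ge1$, the last parenthesis is at most
$$
2\sqrt{\frac{2B}{mq}}+\frac1{mq}\le4\sqrt{\frac B{mq}} .
$$
Multiplying by $K+1$ proves Theorem 2.

## Appendix B. Recurrent networks and the minimax law

### B.1 Two ReLU components

A *signal* is a fixed linear combination of hidden units. A unit at step $t$ can use signals from step $t-1$ and coordinates of $x_t$. A *literal* is a Boolean signal or coordinate, its complement, or the constant one.

If $\nu$ is the sum of three literals, then
$$
C(\nu)=\operatorname{relu}(3\nu-7)-\operatorname{relu}(3\nu-8)
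$$
equals one near $\nu=3$ and zero near $\nu\in\{0,1,2\}$. Summing over satisfying assignments computes any Boolean function of three bits. This takes two units per satisfying assignment, and the result is locally constant.

If $\nu$ is the sum of two literals and $z$ is near zero, the *gate*
$$
\Gamma(\nu,z)=\operatorname{relu}(z+2\nu-3)-\operatorname{relu}(2\nu-3)
$$
equals $z$ near $\nu=2$ and zero near $\nu\in\{0,1\}$.

At Boolean arguments and $z=0$, all preactivations of both components are nonzero integers. All activations lie in $\{0,1,2\}$.

### B.2 Proof of Theorem 3

Let $m=\lfloor n/(25(K+1))\rfloor$, so that $m\ge n/(50(K+1))$. Token $t$ has the following coordinates, for $0\le a\le K$ and $1\le c\le m$.

- Bits $\beta_{t,a,c}$, independent and uniform for $t\le N$ and zero afterward. Put $Z_{t,a,c}=(-1)^{\beta_{t,a,c}}$.
- Coordinates $y_{t,c}$, equal to zero under the input distribution.
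- Start marks $\iota_{t,a}$, equal to one exactly when $\ell_a$ divides $t-1$.
- Release marks $\varphi_{t,a}$, equal to one exactly when $t=e+a+2$ for the right endpoint $e\le N$ of a level-$a$ block.

There are at most $4m(K+1)\le n$ such coordinates. Pad the token with zeros.

For each channel, suppressing $c$, use the signals
$$
\begin{aligned}
\pi_{t,a}&=\beta_{t,a}\oplus\bigl((1-\iota_{t,a})\pi_{t-1,a}\bigr),\\
\kappa_{t,a}&=\iota_{t,a}\pi_{t-1,a}+(1-\iota_{t,a})\kappa_{t-1,a},\\
o_{t,a}&=\varphi_{t,a}(-1)^{\kappa_{t-1,a}}z_{t-1,a},\\
z_{t,a}&=(1-\varphi_{t,a})z_{t-1,a}+o_{t,a-1},
\end{aligned}
$$
together with
$$
d_t=y_t,\qquad o_{t,-1}=d_{t-1},\qquad z_{t,K+1}=z_{t-1,K+1}+o_{t,K}.
$$
Let $F$ be the sum of $z_{T,K+1}$ over the channels.

*Size.* Each of $\pi$ and $\kappa$ is a Boolean function of three bits with four satisfying assignments, and takes eight units. The signal $o_{t,a}$ is a difference of two gates. The retained part of $z_{t,a}$ is one gate. Adding $o_{t,a-1}$ needs no further unit, because signals are linear combinations of units. The three remaining equations take one gate each.

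A channel therefore uses $22(K+1)+6\le25(K+1)$ units. Each has a bounded number of bounded integer weights. Give unused units zero weights and bias $-1$.

*Timing.* Let $v$ be a level-$a$ block with right endpoint $e$. Then $(-1)^{\pi_{e,a}}=\xi_v$. The signal $\kappa_{t,a}$ holds this parity for $e+1\le t\le e+\ell_a$. That range contains $e+a+1$, since $\ell_a\ge2^a\ge a+1$. The release at step $e+a+2$ therefore uses the correct key.

The released value $z_{e+a+1,a}$ is the sum of the inflows at steps $e-\ell_a+a+2$ through $e+a+1$. For the first block, all earlier inflows are zero. If $a=0$, this sum is $y_e$. If $a\ge1$, a level-$(a-1)$ block ending at $e'$ is released at step $e'+a+1$. This step lies in the stated range exactly when $e'\in v$. Induction on $a$ gives
$$
o_{e+a+2,a}=\sum_{t\in v}y_t\prod_{a'=0}^a\xi_{v_{a'}(t)} .
$$
The last release occurs at step $N+K+2\le T$.

*Gradient.* In a sufficiently small neighborhood of an input in the support, the Boolean signals are constant and every gate keeps its setting. On that neighborhood,
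$$
F=\sum_{t\le N}\sum_cG_{t,c}y_{t,c}
$$
with constant coefficients $G_{t,c}$. Thus $\nabla F$ equals $G$ on these coordinates and vanishes elsewhere.

Discarding writes to the other coordinates cannot increase the error. Theorem 2 applies with $u=1$, and $4\sqrt{50}<30$ gives (4).

*Adjoints and biases.* The derivative of $F$ with respect to a Boolean signal is zero. At each step, a signal $z$ or $d$ is either retained or passed to one other signal with a sign. Its adjoint therefore lies in $\{0,\pm1\}$. Every used unit belongs to exactly one of the signals $\pi,\kappa,z,d$, with coefficient $\pm1$, so the same holds for units.

Finally, $y_{t,c}$ enters exactly one preactivation, with coefficient one. In the unrolled network, the derivative with respect to that unit's bias is $G_{t,c}$. The parameters of layer $t$ are a function of token $t$, so one token read simulates one layer read. This proves the feedforward claim of Section 4.

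### B.3 Tanh units

Allow affine signals, and choose $h_0$ so that all signals start at zero. Replace the two components by
$$
C_\lambda(\nu)=\tfrac12\bigl(1+\tanh(\lambda(2\nu-5))\bigr),\qquad
\Gamma_\lambda(\nu,z)=\tanh(z+\lambda(2-\nu))-\tanh(\lambda(2-\nu)).
$$
If the Boolean signals have error at most $1/12$, each $C_\lambda$ has error at most $e^{-\lambda}$. For $\lambda\ge4$, induction bounds every Boolean signal's error by $4e^{-\lambda}\le1/12$.

When $y=0$, all signals $z,d,o$ vanish, whatever the other coordinates are. The gradient is thus supported on $y$. A gate's derivative in $z$ is $\operatorname{sech}^2(\lambda(2-\nu))$. As $\lambda\to\infty$, it tends to one for an open gate and to zero for a closed gate.

The gradient therefore converges to the ReLU gradient, uniformly on the finite support. By the triangle inequality, relative error $\varepsilon\le1$ for the tanh network implies relative error at most $\varepsilon+o(1)$ for the ReLU network, uniformly over algorithms. Hence (4) holds up to any prescribed positive loss for large $\lambda$.

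### B.4 Proof of Theorem 4

Write $L=\log_2T$.

*Upper bounds.* On an admissible instance, Proposition 1 uses $O(rnT^{1/r}L)$ bits. In part (i), $1/r<\alpha$, so this fits in $nT^\alpha$ bits for large $T$. In part (ii), take
$$
r=\Bigl\lceil\frac{\log T}{\log(s/L^3)}\Bigr\rceil=(1+o(1))\frac{\log T}{\log s}.
$$
The memory is then $O(ns/L)$. In both cases, running with probability $1-\varepsilon$ gives relative error $\varepsilon$ and at most $(1-\varepsilon)rT$ expected reads.

*Lower bounds.* Put $T'=T-\lceil L\rceil-2$. For the values of $K$ below, set $q=\lfloor(T')^{1/K}\rfloor$. Bernoulli's inequality gives
$$
T'\bigl(1-K(T')^{-1/K}\bigr)\le N=q^K\le T'.
$$

In part (i), take $K=r-1$. Then $N=(1-o(1))T$. Since $\alpha<1/K$, the last term of (4) tends to zero.

In part (ii), take $K=\lfloor\log T'/\log(sL^6)\rfloor$. For large $T$ we have $1\le K\le L-1$ and $q\ge sL^6/2$. Again $N=(1-o(1))T$, and the last term of (4) is $O(L^{-1/2})$. Also $K+1=(1+o(1))\log T/\log s$.

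Theorem 3 now gives both lower bounds, uniformly in $n$.

## Appendix C. A polynomial with an expensive gradient

### C.1 Definition and evaluation

Let $N=2^k$ and $g=2^{k+1}$. For $t\le N$, take variables $y_t$ and $x_{t,i}$, indexed by $i=(i_0,\ldots,i_k)\in\{0,1\}^{k+1}$. There are $M=(g+1)N$ variables. With $v_a(t)$ the dyadic block of length $2^a$ containing $t$, define
$$
Z_{t,a}=\prod_{i:\,i_a=1}x_{t,i},\qquad
P(x,y)=\sum_{t=1}^Ny_t\prod_{a=0}^k\ \prod_{t'\in v_a(t)}Z_{t',a}.
$$

To compute $Z_t$, traverse the binary tree on the indices $i$ depth first, forming the product of the leaves below each node. When a node reached by the choice $i_a=1$ is complete, multiply its value into a register for $Z_{t,a}$. This takes $O(g)$ operations and $O(k)$ registers.

Next update one running product per level, at a cost of $k+1\le g$ operations. Keep also one partial sum per level, and add $y_t$ to the lowest one. For each block that ends at $t$, in increasing order of level, multiply its sum by its product, add the result to the next level's sum, and reset both registers. The sum above level $k$ ends with the value $P$.

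There are fewer than $2N$ blocks. The total cost is $O(M)$ operations and $O(k)$ registers, which proves part 1 of Theorem 5.

### C.2 Lower bound

Let the $x_{t,i}$ be independent uniform signs, and let $y=0$. Then $\nabla_xP=0$, and $\nabla_yP$ is the target (2) with $m=1$ and dyadic blocks.

For a nonempty set $A\subseteq\{0,\ldots,k\}$, the product $\prod_{a\in A}Z_{t,a}$ equals the product of those $x_{t,i}$ for which $\sum_{a\in A}i_a$ is odd. There are exactly $g/2$ such variables. Given fewer than $g/2$ cells, this product has conditional mean zero. All nontrivial Fourier coefficients of the conditional law of $Z_t$ vanish, so (H) holds with $u=2^k$.

Given $B$, put
$$
J=\lceil\log_2(256B^3)\rceil,\qquad q=2^J,\qquad K=\lfloor k/J\rfloor .
$$
Keep rows $0,J,\ldots,KJ$ of the symbols and condition on all other rows. The tokens remain independent, and (H) holds for the kept rows. The other rows multiply each target entry by a fixed sign, which can be absorbed into the algorithm's writing rule. Also $q^K$ divides $N$.

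Apply Theorem 2 under this conditioning and average. Since $K+1\le k+1\le B$ and $\sqrt{B/q}\le1/(16B)$, relative error at most $1/2$ gives
$$
\mathbb ER\ge4^k\Bigl(\frac{K+1}2-\frac{K+1}4\Bigr)\ge\frac{Mk}{12J}
=\Omega\Bigl(\frac{M\log M}{\log B}\Bigr).
$$
Here we used $M\le3\cdot4^k$ and $K+1>k/J$. This proves part 2.

### C.3 Upper bound

Cut the evaluation program into consecutive pieces of $\Theta(\log M)$ operations. Treat each piece as one step of a chain, whose token consists of the variables it reads.

On the stated inputs, product registers hold signs and sum registers hold zero. The adjoints of sum registers lie in $\{0,\pm1\}$, and those of product registers vanish. A state, token, or adjoint therefore occupies $O(\log M)$ bits.

Proposition 1 uses $O(rM)$ operations and $O(rM^{1/r}\log M)$ bits. Take $r=\lceil4\log M/\log B\rceil$, which is $O(\log M/\log B)$ because $B\le M$. Then $M^{1/r}\le B^{1/4}$. For $B\ge\log_2^3M$ we also have $r\log M=O(B^{2/3})$. The memory is $O(B^{11/12})$, which is at most $B$ for large $M$. This proves part 3 and completes the proof of Theorem 5.
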